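# Strong convergence of descent algorithms for generic nonconvex optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider unconstrained optimal control problems whose data are continuous in time and twice continuously differentiable in the state and the control. No convexity or Legendre condition is assumed. It is proved that, for a generic cost in the sense of Baire, a uniformly bounded sequence of controls converges almost everywhere whenever its gradients and its steps tend to zero almost everywhere. For generic small perturbations of a coercive problem with bounded derivatives, it follows that multidirectional algorithms with the angle and Wolfe conditions converge strongly in $L_2$ to a stationary control, provided the steps are bounded by a multiple of the gradient norm. The steps may be computed on nested Euler discretizations. Examples show that neither genericity nor the bound on the steps can be omitted.

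AMS Subject Classification: 49M05, 49M25, 49M37, 65K10.

## 1 INTRODUCTION

A descent algorithm is called globally convergent, in the sense of Polak [12], when all its accumulation points are stationary. Gómez and Romero [8] proved this property for multidirectional methods with Wolfe's conditions in normed spaces, and applied it to a method for optimal control which works on Euler discretizations. Such a theorem does not say that an accumulation point exists. Bounded controls can oscillate faster and faster, and then the conclusion is empty. The classical remedy of Williamson and Polak [16] is to accept relaxed controls as limits, which leaves open whether the computed controls converge.

In finite dimension, convergence of the whole sequence holds for generic functions, by the theorems of Sard and Ostrowski [9], and for analytic functions [1]. The infinite dimensional versions of these tools, due to Smale [15] and Simon [14], are used with compactness and a Fredholm Hessian. In optimal control these come from convexity in the control, as in [13]. Without it, the Palais–Smale condition can fail for an open set of problems (see [5] for a recent condition of this type). Generic well-posedness without convexity is known [17], but it concerns minimizing sequences, and descent sequences need not be minimizing.

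The closest results we know come from one dimensional models of phase transitions. There, strong convergence has been proved for particular equations with a scalar nonlinearity, under additional hypotheses [11], [6], [3]. Examples of nonconvergence with polynomial nonlinearities are given in [2] and [10].

We prove here that Ostrowski's convergence principle holds for generic optimal control problems, in spite of the lack of compactness. The dimensions and the nonlinear dynamics are arbitrary, subject to a growth condition, and the data are continuous in time and $C^2$ in the other variables. For a residual set of costs, every uniformly bounded sequence of controls whose gradients and steps vanish almost everywhere is convergent (Theorem 1). It is enough to add to the cost a term
$$\int_0^1\Big(\langle a(t),u(t)\rangle+\tfrac12\lambda(t)|u(t)|^2\Big)dt+q(x(1)).$$
Moreover, in given dimensions, one arbitrarily small term of this form works for all problems with $C^3$ data at once.

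The proof has two parts. Rapid oscillation of $a$ and $\lambda$ makes the inverse of the Legendre matrix integrable in time, whichever branch of stationary points the control follows at each instant. Small displacements of the state and the adjoint then nearly solve a linear Hamiltonian system. This is in the spirit of the regularization of differential equations by irregular paths [4], [7], but we obtain it from an elementary volume estimate. In the second part, a small periodic function $q$ makes the terminal condition incompatible with a continuous motion along the solutions of any such system.

The result is applied to coercive problems with bounded derivatives. After a generic small perturbation, descent algorithms with the conditions of [8] and a bound on the steps converge strongly from every initial control (Theorem 2). The conditions may be imposed on the discrete problems alone. Two examples without accumulation points show that the perturbation and the bound are both needed (Theorems 3 and 4).

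## 2 GENERIC CONVERGENCE THEORY

By a *problem* $D=(f,L,\varphi,\hat x)$ we mean
$$\begin{aligned}\min\ J(u)&=\varphi(x(1))+\int_0^1L(t,x(t),u(t))\,dt,\\ \text{s.t. }\ \dot x(t)&=f(t,x(t),u(t)),\qquad x(0)=\hat x,\end{aligned}\tag{1}$$
with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The functions $f,L,\varphi$, and their derivatives of orders one and two in $(x,u)$, are continuous in all their arguments. For each $R$ we also assume that $|f(t,x,u)|\le C_R(1+|x|)$ when $|u|\le R$. Controls are measurable, and $\|\cdot\|_p$ is the norm of $L_p$.

Put $z=(x,\psi)$, $H(t,z,u)=L+\langle\psi,f\rangle$ and $\Omega(v,p)=(p,-v)$. The state and the adjoint of a bounded control $u$ form the solution $z=z[u]$ of
$$\dot z=\Omega H_z(t,z,u),\qquad x(0)=\hat x,\qquad\psi(1)=\nabla\varphi(x(1)).\tag{2}$$
The gradient is $\nabla J(u)(t)=H_u(t,z(t),u(t))$, and $u$ is *stationary* if this vanishes almost everywhere (a.e.).

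**Definition 1** *A problem has the Ostrowski property if every sequence of controls satisfying*
$$\sup_k\|u_k\|_\infty<\infty,\qquad\nabla J(u_k)\to0\ \text{ a.e.},\qquad u_{k+1}-u_k\to0\ \text{ a.e.}\tag{3}$$
*converges a.e.*

By dominated convergence, such a sequence then converges in every $L_p$ with $p<\infty$, and its limit is stationary.

**Definition 2** *A perturbation is a triple $\pi=(a,\lambda,q)$, where $a:[0,1]\to\mathbb R^m$ and $\lambda:[0,1]\to\mathbb R$ are continuous, and $q\in C^2(\mathbb R^n)$ is bounded together with its first two derivatives. Its norm $\|\pi\|$ is the largest of the supremum norms of $a_1,\dots,a_m,\lambda,q,\nabla q,\nabla^2q$. The perturbations form a Banach space $\Pi$. The problem $D+\pi$ is obtained from $D$ by replacing $L$ and $\varphi$ with*
$$L+\langle a(t),u\rangle+\tfrac12\lambda(t)|u|^2\qquad\text{and}\qquad\varphi+q.$$

We first put the Ostrowski property in a quantitative form, which is stable under small changes of the data.

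**Definition 3** *An $(R,\eta)$-chain is a finite sequence of controls $u_0,\dots,u_l$,bounded by $R$, for which there is a set $E\subset[0,1]$ of measure at least $1-\eta$ such that*
$$|\nabla J(u_k)(t)|\le\eta\quad(k\le l),\qquad|u_{k+1}(t)-u_k(t)|\le\eta\quad(k<l),\qquad t\in E.$$
*Its oscillation is $\int_0^1\max_k|u_k(t)-u_0(t)|\,dt$. A problem is $(R,\delta,\eta)$-rigid if all its $(R,\eta)$-chains have oscillation at most $\delta$.*

The length $l$ is not restricted.

**Lemma 1** *i) If for all $R,\delta>0$ a problem is $(R,\delta,\eta)$-rigid for some $\eta>0$, then it has the Ostrowski property.*

*ii) Suppose the gradients of two problems differ by at most $\eta/2$ in $L_\infty$ at every control bounded by $R$. If the first is $(R,\delta,\eta)$-rigid, then the second is $(R,\delta,\eta/2)$-rigid.*

**Proof.** Let (3) hold with the bound $R$, fix $\delta$, and take the corresponding $\eta$. By Egorov's theorem, there is $k_0$ such that every finite segment of the sequence beginning at $u_{k_0}$ is an $(R,\eta)$-chain. Monotone convergence gives $\int\sup_{k\ge k_0}|u_k-u_{k_0}|\le\delta$. Hence
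$$\int_0^1\limsup_{j,k\to\infty}|u_j(t)-u_k(t)|\,dt\le2\delta$$
for every $\delta$, which proves i). For ii), an $(R,\eta/2)$-chain of the second problem is an $(R,\eta)$-chain of the first. □

Next we construct the profile of the terminal perturbation. Let $B_j$ be the Bernoulli polynomial of degree $j$, and let $\{y\}$ denote the fractional part of $y$. Recall that $B_j$ is monic and that $B_j(\{y\})$ is of class $C^{j-2}$. Thus
$$\Theta(y)=\sum_{i=1}^nB_{i+3}(\{y_i\})$$
is a $\mathbb Z^n$-periodic function of class $C^2$ on $\mathbb R^n$.

An $n$-dimensional subspace $\Lambda\subset\mathbb R^n\times\mathbb R^n$ is *Lagrangian* if $\langle p,v'\rangle=\langle p',v\rangle$ for all $(v,p),(v',p')\in\Lambda$. These subspaces form a compact subset of the Grassmannian.

**Lemma 2** *There is $\gamma>0$, depending only on $n$, such that no points $y^0,\dots,y^l\in\mathbb R^n$ and no Lagrangian subspace $\Lambda$ satisfy, for all $k$,*
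$$\begin{gathered}|y^l-y^0|\ge1,\qquad|y^{k+1}-y^k|\le\gamma,\\ \operatorname{dist}\Big(\big(y^k-y^0,\ \nabla\Theta(y^k)-\nabla\Theta(y^0)\big),\Lambda\Big)\le\gamma.\end{gathered}\tag{4}$$

**Proof.** Suppose (4) can be satisfied for a sequence $\gamma\to0$. By periodicity and compactness, we may assume that the initial points converge to some $\bar y$ and the subspaces to a Lagrangian subspace $\Lambda$. For each $\tau\in[0,1]$, each sequence of points has a member whose distance from $y^0$ is within $\gamma$ of $\tau$. Therefore the set
$$Y=\{v:\ (v,\nabla\Theta(\bar y+v)-\nabla\Theta(\bar y))\in\Lambda\}$$
contains a vector of every length $\tau\in[0,1]$. We will show that $Y$ is countable.

Let $V$ be the projection of $\Lambda$ on the first factor. For $(v,p)\in\Lambda$ and $v'\in V$, put $Q(v,v')=\langle p,v'\rangle$. This is a well defined symmetric form on $V$, because $\Lambda$ is Lagrangian. Each point of $Y$ is a critical point on $V$ of
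$$\Theta(\bar y+v)-\langle\nabla\Theta(\bar y),v\rangle-\tfrac12Q(v,v).$$
On each closed unit cube of the integer lattice, $\Theta$ agrees to first order with a polynomial. So it is enough to prove that a polynomial
$$P(v)=\sum_{i=1}^nP_i(v_i)+P_0(v),$$
with $P_i$ monic of degree $i+3$ and $\deg P_0\le2$, has finitely many critical points on $V$.

Let $I$ be the set of indices $i$ such that $v_i$, as a linear function on $V$, is not a combination of $v_{i+1},\dots,v_n$. Then $(v_i)_{i\in I}$ are coordinates on $V$, and every other $v_j$ is a combination of the $v_i$ with $i\in I$ and $i>j$. Give the coordinate $v_i$ the weight $1/(i+3)$. In these coordinates,
$$P=\sum_{i\in I}v_i^{\,i+3}+\text{monomials of weight less than }1.$$
The equation $\partial_iP=0$ thus expresses $v_i^{\,i+2}$ by monomials of strictly smaller weight. By induction on the weight, the quotient of the polynomial ring by the ideal $(\partial_iP)_{i\in I}$ is spanned by the monomials in which each $v_i$ has exponent at most $i+1$. This quotient is finite dimensional, so the ideal has finitely many zeros. □

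**Definition 4** *A family $\mathcal F$ of problems is uniform if its initial states are bounded, the constants $C_R$ can be chosen in common, and, on each bounded set of $(t,x,u)$, the first and second derivatives of $f,L,\varphi$ in $(x,u)$ are uniformly bounded and equicontinuous.*

A single problem is a uniform family. If $\mathcal F$ is uniform, so is $\mathcal F+\pi$ for each fixed $\pi$.

Fix a uniform family $\mathcal F$ and $R>0$. In the next two lemmas, $H$ and $\varphi$ belong to the unperturbed problem $D\in\mathcal F$, while $z[u]$ and $\nabla J$ belong to $D+\pi$. Thus the differential equation in (2) is unchanged, and
$$\psi(1)=\nabla(\varphi+q)(x(1)),\qquad\nabla J(u)=H_u+a+\lambda u.$$
By Gronwall's inequality, there are a ball $Z\subset\mathbb R^{2n}$, a constant $K$ and a nondecreasing modulus of continuity $\omega$ with the following properties, for all $D\in\mathcal F$ and $\|\pi\|\le1$:

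- For controls $u,v$ bounded by $R$, the curve $z[u]$ lies in $Z$ and is $K$-Lipschitz, and $\|z[u]-z[v]\|_\infty\le K\|u-v\|_1$.
- On $[0,1]\times Z\times\{|u|\le R+1\}$, the matrix $\nabla^2\varphi$ and the first and second derivatives of $H$ in $(z,u)$ are bounded by $K$ and have modulus $\omega$.

For an $(R,\eta)$-chain we write $z_k=z[u_k]$ and $\Delta_k=z_k-z_0$. It follows that
$$\|z_{k+1}-z_k\|_\infty\le K(1+2R)\eta.\tag{5}$$

Let $T$ be the triangular wave of period one with range $[-1,1]$. For $0<\varepsilon\le1$ and a positive integer $M$, define
$$(a_M(t),\lambda_M(t))=\varepsilon\big(T(Mt),T(M^2t),\dots,T(M^{m+1}t)\big).$$
Let $\nu$ be the uniform probability measure on $[-\varepsilon,\varepsilon]^{m+1}$. For continuous $F$ we have
$$\int_0^1F(t,a_M(t),\lambda_M(t))\,dt\ \longrightarrow\ \int_0^1\!\!\int F(t,a,\lambda)\,d\nu\,dt\qquad(M\to\infty).\tag{6}$$
Indeed, any nontrivial character of the torus has integral zero along $(t,Mt,\dots,M^{m+1}t)$ for large $M$. By the Arzelà–Ascoli theorem, (6) holds uniformly on bounded equicontinuous families of functions $F$.

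The next lemma linearizes the system (2) along a chain, although the controls may pass through points where $H_{uu}+\lambda I$ is singular. It is essential that $C_1$ does not depend on $\kappa$.

**Lemma 3** *There is a constant $C_1$, depending only on $\mathcal F$, $R$ and $\varepsilon$, such that for every $\kappa\in(0,1)$ and every sufficiently small $r>0$ one can find $M$ and $\eta_0>0$ with the following property.*

*Let $D\in\mathcal F$ and $\pi=(a_M,\lambda_M,q)$, with $\|\pi\|\le1$. Consider an $(R,\eta_0)$-chain of $D+\pi$ with $\|\Delta_k\|_\infty\le r$ for all $k$. Then its oscillation is at most $C_1r$, and there is a symmetric matrix function $A(t)$, independent of $k$, such that*
$$\int_0^1|A|\,dt\le C_1,\qquad\int_0^1|\dot\Delta_k-\Omega A\Delta_k|\,dt\le\kappa r\quad\text{for all }k.\tag{7}$$

**Proof.** The constants $C$, and those implicit in $O(\cdot)$, depend only on $\mathcal F,R,\varepsilon$. Put $K_1=2K+4$. Let $s\in(0,1)$ be a number to be fixed at the end, and take $\bar r\in(0,1)$ with $\omega(\bar r)\le s/2$. We require
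$$r_1:=(2K_1/s+1)\,r\le\bar r,\qquad\eta_0\le r.$$

*Step 1: two volumes.* For given $t,a,\lambda$, put
$$\Gamma(u)=H_u(t,z_0(t),u)+a+\lambda u,$$
and let $\sigma(u)$ be the smallest absolute value of an eigenvalue of the symmetric matrix $\Gamma'(u)$. Take a continuous function $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$\begin{aligned}V_1(t,a,\lambda)&=r^{-m}\int_{|u|\le R+1}\zeta\Big(\frac{|\Gamma(u)|}{K_1r}\Big)\,du,\\ V_2(t,a,\lambda)&=r^{-m}\int_{|u|\le R+1}\zeta\Big(\frac{|\Gamma(u)|}{K_1r}\Big)\,\zeta\Big(\frac{\sigma(u)}{2s}\Big)\,du.\end{aligned}$$

Fix $t$ and $u$, and let $(a,\lambda)$ have distribution $\nu$. For each $\lambda$, the probability over $a$ that $|\Gamma(u)|\le2K_1r$ is at most $(2K_1r/\varepsilon)^m$. The number $\sigma(u)$ does not depend on $a$, and the inequality $\sigma(u)\le4s$ restricts $\lambda$ to $m$ intervals of length $8s$. By Fubini's theorem,
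$$\int V_1\,d\nu\le C,\qquad\int V_2\,d\nu\le Cs.$$
For fixed $r$ and $s$, the functions $V_1,V_2$ are bounded and equicontinuous as $D$ ranges over $\mathcal F$ and $z_0$ over the $K$-Lipschitz curves in $Z$. By (6), we can choose one $M$ such that, for all of them,
$$\int_0^1V_1(t,a_M(t),\lambda_M(t))\,dt\le C,\qquad\int_0^1V_2(t,a_M(t),\lambda_M(t))\,dt\le Cs.\tag{8}$$

From now on $(a,\lambda)=(a_M(t),\lambda_M(t))$. We usually omit the argument $t$, and put $w(t)=\max_k|u_k(t)-u_0(t)|$. The map $\Gamma$ is $(K+1)$-Lipschitz, and for $t\in E$
$$|\Gamma(u_k)|\le\eta_0+Kr\le(K+1)r.\tag{9}$$

*Step 2: confinement near a nondegenerate point.* Let $t\in E$, and suppose that $\sigma(u_j)\ge s$ for some $j$. If $|u_k-u_j|\le\bar r$, then
$$\tfrac s2|u_k-u_j|\le|\Gamma(u_k)-\Gamma(u_j)|\le K_1r.$$
Consecutive points are at distance at most $r$, and $r_1\le\bar r$. Induction from $j$ in both directions therefore gives
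$$|u_k-u_j|\le2K_1r/s\quad\text{for all }k.\tag{10}$$
Call a time $t\in E$ *regular* if $\sigma(u_0)\ge s$, and *singular* otherwise.

*Step 3: singular times.* At a singular time, $\sigma(u_j)<3s/2$ for all $j$. Otherwise (10) would give $\sigma(u_0)\ge\sigma(u_j)-s/2\ge s$. Together with (9), this shows that the integrand of $V_2$ equals one on the ball of radius $r$ around each $u_j$.

For each integer $i$ with $0\le3ir\le w(t)$, some $u_j$ has its distance from $u_0$ in $[3ir,(3i+1)r]$. The open balls of radius $r$ around these points are disjoint, and there are at least $w(t)/(3r)$ of them. Thus $w(t)\le CrV_2$. By (8), and since $w\le2R$ outside $E$,
$$\int_{\{t\text{ not regular}\}}w\,dt\le Csr+2R\eta_0.\tag{11}$$

*Step 4: regular times.* Put $S(t)=\Gamma'(u_0)^{-1}$ at regular times, and $S(t)=0$ at all other times. At a regular time, let $\sigma_0=\sigma(u_0)$ and take a unit vector $v$ with $|\Gamma'(u_0)v|=\sigma_0$. For $0\le\tau\le r/\sigma_0$ we have
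$$|\Gamma(u_0+\tau v)-\Gamma(u_0)|\le\tau(\sigma_0+s/2)\le2r.$$
By (9), $|\Gamma|\le K_1r$ on the $r$-neighbourhood of this segment. That neighbourhood lies in $\{|u|\le R+1\}$ and has volume at least $C^{-1}r^m/\sigma_0$. Hence $|S|=1/\sigma_0\le CV_1$, and (8) gives
$$\int_0^1|S|\,dt\le C.\tag{12}$$

*Step 5: linearization.* Evaluate the second derivatives of $H$ at $(t,z_0,u_0)$, and put
$$A=H_{zz}-H_{zu}SH_{uz},\qquad e=\frac{r_1\omega(r_1)+\eta_0}{s}.$$
The matrix $A$ is symmetric, and $\int|A|\le C$ by (12).

At a regular time, (10) gives $|\Delta_k|+|u_k-u_0|\le r_1$. Apply Taylor's formula to $\nabla J(u_k)(t)-\nabla J(u_0)(t)$, which has norm at most $2\eta_0$. Since $|S|\le1/s$, we obtain
$$u_k-u_0=-SH_{uz}\Delta_k+O(e).\tag{13}$$
Taylor's formula for $H_z$ then yields
$$H_z(t,z_k,u_k)-H_z(t,z_0,u_0)=A\Delta_k+O(e).$$
At the other times $A=H_{zz}$, and the same identity holds with the error $O(e+w(t))$. From (2) and (11)–(13) we conclude that
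$$\int_0^1|\dot\Delta_k-\Omega A\Delta_k|\,dt\le C(sr+e),\qquad\int_0^1w\,dt\le C(r+e).$$
Choose $s$ with $Cs\le\kappa/2$. For this $s$ we have $r_1\omega(r_1)=o(r)$. So, for every sufficiently small $r$, we can choose $\eta_0$ with $Ce\le\kappa r/2$. □

The two perturbations are now combined.

**Lemma 4** *For every uniform family $\mathcal F$ and all $R,\delta>0$ and $\varepsilon\in(0,1]$, there are $\pi\in\Pi$ with $\|\pi\|\le\varepsilon$ and $\eta>0$ such that $D+\pi$ is $(R,\delta,\eta)$-rigid for every $D\in\mathcal F$.*

**Proof.** Take $C_1$ from Lemma 3 and put $C_2=\exp C_1$. Choose $\varepsilon_1>0$ such that $\varepsilon_1\Theta$ and its first two derivatives are bounded by $\varepsilon$. We will fix $\kappa\le1/(4C_2)$, then $r\le\min\{1,\delta/C_1\}$, then $M$ and $\eta_0$ by Lemma 3, and finally $\eta\le\eta_0$. The perturbation is $\pi=(a_M,\lambda_M,q)$, where
$$q(x)=\varepsilon_1\xi^2\,\Theta(x/\xi),\qquad\xi=\frac r{4C_2(K+2)}.$$
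Clearly $\|\pi\|\le\varepsilon$. By Lemma 3, it is enough to prove that every $(R,\eta)$-chain satisfies $\|\Delta_k\|_\infty\le r/2$ for all $k$.

Suppose not, and cut the chain at the first index $l$ with $\|\Delta_l\|_\infty>r/2$. For small $\eta$, (5) gives $\|\Delta_l\|_\infty\le r$. Hence (7) holds for the shortened chain. Gronwall's inequality, applied backwards from $t=1$, gives
$$r/2<\|\Delta_l\|_\infty\le C_2(|\Delta_l(1)|+\kappa r),$$
so that $|\Delta_l(1)|>r/(4C_2)$. The terminal condition gives $|\Delta_l(1)|\le(K+2)|x_l(1)-x_0(1)|$. Therefore the points $y^k=x_k(1)/\xi$ satisfy
$$|y^l-y^0|\ge1.$$

Since $A$ is symmetric, the flow of $\dot\Delta=\Omega A\Delta$ preserves the form $\langle p,v'\rangle-\langle p',v\rangle$. At time one it thus carries $\{0\}\times\mathbb R^n$ to a Lagrangian subspace $\Lambda_0$. All the states start at $\hat x$, so $\Delta_k(0)\in\{0\}\times\mathbb R^n$. By (7) and Gronwall's inequality,
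$$\operatorname{dist}(\Delta_k(1),\Lambda_0)\le C_2\kappa r.\tag{14}$$
Let $G=\nabla^2\varphi(x_0(1))$. As $r/\xi$ is a constant, the terminal condition also gives
$$\frac{\Delta_k(1)}\xi=\Big(y^k-y^0,\ G(y^k-y^0)+\varepsilon_1\big(\nabla\Theta(y^k)-\nabla\Theta(y^0)\big)\Big)+O(\omega(r)).\tag{15}$$
The map $(v,p)\mapsto(v,(p-Gv)/\varepsilon_1)$ carries $\Lambda_0$ to a Lagrangian subspace $\Lambda$, because $G$ is symmetric. From (14) and (15),
$$\operatorname{dist}\Big(\big(y^k-y^0,\ \nabla\Theta(y^k)-\nabla\Theta(y^0)\big),\Lambda\Big)\le C_3(\kappa+\omega(r)),$$
where $C_3$ depends only on $\mathcal F,R,\varepsilon$.

Choose $\kappa$, and then $r$, so that the right side is at most the number $\gamma$ of Lemma 2. By (5), we can then choose $\eta$ so that $|y^{k+1}-y^k|\le\gamma$. All the inequalities (4) now hold, which is impossible. □

Recall that a set is *residual* if it contains a countable intersection of open dense sets. In a complete metric space such a set is dense.

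**Theorem 1** *Let the dimensions $n$ and $m$ be given.*

*a) For every problem $D$, the perturbations $\pi$ such that $D+\pi$ has the Ostrowski property form a residual subset of $\Pi$.*

*b) Fix $f$ and $\hat x$. Give the space of costs $(L,\varphi)$ the topology of locally uniform convergence of the functions and of their first two derivatives in $(x,u)$. Then the costs with the Ostrowski property form a residual subset of this Fréchet space.*

*c) There is a residual set $\Pi_0\subset\Pi$ such that $D+s\pi$ has the Ostrowski property for every $\pi\in\Pi_0$, every real $s\ne0$, and every problem $D$ whose data are $C^3$ in $(t,x,u)$.*

**Proof.** For a uniform family $\mathcal F$ and positive integers $R,j$, let $U(\mathcal F,R,j)$ be the set of $\pi$ for which there is $\eta>0$ making all the problems of $\mathcal F+\pi$ $(R,1/j,\eta)$-rigid.

The state does not depend on the cost, and the gradient is linear in the cost. Changing $\pi$ to $\pi'$ therefore changes the gradient by at most $C\|\pi-\pi'\|$ in $L_\infty$, uniformly over $\mathcal F$ and over the controls bounded by $R$. So $U(\mathcal F,R,j)$ is open, by Lemma 1 ii). It is dense, by Lemma 4 applied to the families $\mathcal F+\pi$. Taking $\mathcal F=\{D\}$ and intersecting over $R$ and $j$, we obtain a) from Lemma 1 i).

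For b), consider the set of costs which give an $(R,1/j,\eta)$-rigid problem for some $\eta$. It is open for the same reason, since the states of the controls bounded by $R$ stay in a fixed ball. It is dense by Lemma 4.

For c), let $\mathcal F_i$ be the uniform family of problems for which $|\hat x|$, the functions $f,L,\varphi$, and all their derivatives up to order three are bounded by $i$. Put $\Pi_0=\bigcap_{i,R,j}U(\mathcal F_i,R,j)$.

Given a $C^3$ problem $D$ and $R$, multiply its data by a smooth compactly supported function of $(x,u)$ which equals one on a sufficiently large ball. The new problem belongs to some $\mathcal F_i$. For every $\pi$, this operation leaves the gradients of $D+\pi$ unchanged at the controls bounded by $R$. Hence $D+\pi$ has the Ostrowski property for all $\pi\in\Pi_0$. Finally, the cost of $D+s\pi$ is $s$ times that of $(f,L/s,\varphi/s,\hat x)+\pi$. □

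## 3 APPLICATION TO DESCENT ALGORITHMS

### 3.1 Discretization of Coercive Problems

For the following class of problems, no boundedness assumption on the iterates will be needed.

**Definition 5** *A problem is coercive with bounded derivatives if $f_x,f_u,L_x,\nabla\varphi$ and all the second derivatives of $f,L,\varphi$ in $(x,u)$ are bounded, and if for some $c,C>0$*
$$\varphi\ge-C,\qquad L\ge c|u|^2-C,\qquad\langle L_u,u\rangle\ge c|u|^2-C.\tag{16}$$

These conditions are preserved by all sufficiently small $\pi\in\Pi$. They allow $L$ to have any number of wells in $u$, and they make $J$ differentiable on $L_2$.

Let $I_i=[i/N,(i+1)/N)$, and let $X_N\subset L_2$ be the space of controls having a constant value $u^i$ on each $I_i$. We use Euler's scheme with the explicit time dependence averaged over each interval:
$$\begin{aligned}x^{i+1}&=x^i+\int_{I_i}f(t,x^i,u^i)\,dt,\qquad x^0=\hat x,\\ J_N(u)&=\varphi(x^N)+\sum_{i=0}^{N-1}\int_{I_i}L(t,x^i,u^i)\,dt.\end{aligned}$$
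For autonomous data this is the usual scheme. The discrete adjoint is given by
$$\psi^N=\nabla\varphi(x^N),\qquad\psi^i=\psi^{i+1}+\int_{I_i}H_x(t,x^i,\psi^{i+1},u^i)\,dt.$$
Put $z^N[u]=(x^i,\psi^{i+1})$ on $I_i$. On this interval, the gradient $\nabla J_N(u)\in X_N$ for the $L_2$ scalar product equals the mean of $H_u(t,z^N[u],u)$. We include the continuous problem by writing $X_\infty=L_2$, $J_\infty=J$ and $z^\infty=z$.

For a problem as in Definition 5, the discrete and continuous Gronwall inequalities show that all adjoints are bounded by one constant. They also give the standard estimates
$$\begin{gathered}\|z^N[u]-z^N[v]\|_\infty\le C\|u-v\|_1,\qquad\|\nabla J_N(u)-\nabla J_N(v)\|_2\le C\|u-v\|_2,\\ |J_N(u)-J(u)|\le\frac CN(1+\|u\|_1),\qquad\|z^N[u]-z[u]\|_\infty\le\frac CN(1+\|u\|_\infty),\end{gathered}\tag{17}$$
for $u,v\in X_N$, with $C$ independent of $N\le\infty$.

### 3.2 Strong Convergence Results and Algorithm

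Let $\rho,\alpha,\beta\in(0,1)$ with $\alpha<\beta$, and put $g=\nabla J_N(u)$. The inexact multidirectional search of [8] accepts a step $d\ne0$, from a subspace of any finite dimension, when
$$\begin{gathered}\langle g,d\rangle\le-\rho\|g\|_2\|d\|_2,\\ J_N(u+d)\le J_N(u)+\alpha\langle g,d\rangle,\qquad\langle\nabla J_N(u+d),d\rangle\ge\beta\langle g,d\rangle.\end{gathered}\tag{18}$$

**Lemma 5** *Consider a coercive problem with bounded derivatives. If $u,d\in X_N$ satisfy (18) and $0<\|d\|_2\le B\|g\|_2$, then*
$$J_N(u+d)\le J_N(u)-b\big(\|\nabla J_N(u)\|_2^2+\|d\|_2^2\big),\tag{19}$$
*where $b>0$ depends only on the problem and on $\rho,\alpha,\beta,B$.*

**Proof.** By (17) and (18),
$$C\|d\|_2^2\ge\langle\nabla J_N(u+d)-g,d\rangle\ge(1-\beta)\rho\|g\|_2\|d\|_2.$$
Thus $\|d\|_2$ and $\|g\|_2$ are comparable. The decrease of $J_N$ is at least $\alpha\rho\|g\|_2\|d\|_2$, and (19) follows. □

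By (17), a gradient step with a small constant step size also satisfies (19). So does Armijo backtracking from a fixed trial step size. In particular, for small $b$ the following algorithm can always proceed.

**Nested descent algorithm** for the problem (1):

0) Choose $b>0$, a power of two $N_0$, and $u_0\in X_{N_0}$. Put $k=0$.

1) Find $d_k\in X_{N_k}$ satisfying (19) for $J_{N_k}$ at $u_k$, and put $u_{k+1}=u_k+d_k$.

2) Choose a power of two $N_{k+1}\ge N_k$, increase $k$ by one, and return to step 1).

The only requirement on step 2) is that $N_k\to\infty$. The continuous cost and its gradient are never evaluated. We also admit the version with $N_k=\infty$ for all $k$.

**Theorem 2** *Let $D$ be a coercive problem with bounded derivatives. For all $\pi$ in a residual subset of a ball around $0$ in $\Pi$, every sequence generated by the nested descent algorithm for $D+\pi$ converges, in $L_2$ and almost everywhere, to a stationary control of the continuous problem $D+\pi$. The residual set does not depend on the initial control, the steps, the meshes or $b$.*

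**Proof.** By Theorem 1, it is enough to consider a coercive problem with bounded derivatives which has the Ostrowski property. Put $g_k=\nabla J_{N_k}(u_k)$ and $W_k=\|g_k\|_2^2+\|d_k\|_2^2$.

By (16), there is $C_0$ such that $J_N(u)+C_0\ge1+\|u\|_1$ for all $N$ and $u\in X_N$. Let $F_k=J_{N_k}(u_k)+C_0$. Put $\theta_k=1/N_k$ if $N_{k+1}>N_k$, and $\theta_k=0$ otherwise, so that $\sum\theta_k\le2$. From (17) and (19),
$$0<F_{k+1}\le(1+C\theta_k)(F_k-bW_k).$$
Hence $F_k$ is bounded and $\sum W_k<\infty$. By Tonelli's theorem,
$$g_k(t)\to0\quad\text{and}\quad d_k(t)\to0\quad\text{for almost every }t.\tag{20}$$

The adjoints and $f_u$ are bounded. The last inequality in (16), averaged over a mesh interval when $N_k$ is finite, therefore gives constants $R,C$ with
$$|u_k(t)|\le R+C|g_k(t)|.$$
Let $\tilde u_k(t)$ be the projection of $u_k(t)$ on the ball of radius $R+1$. Then $\tilde u_k\in X_{N_k}$ and $\|\tilde u_k-u_k\|_2\le C\|g_k\|_2\to0$. By (20), for almost every $t$ we have $\tilde u_k(t)=u_k(t)$ for all large $k$.

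From (17) we obtain $\|z^{N_k}[u_k]-z[\tilde u_k]\|_\infty\to0$. Since $H_u$ is uniformly continuous on bounded sets, it follows that $\nabla J(\tilde u_k)-g_k\to0$ a.e. Together with (20), this shows that $\tilde u_k$ satisfies (3). It therefore converges a.e. and in $L_2$ to a stationary control, and $u_k$ has the same limit in both senses. □

### 3.3 Sequences without Accumulation Points

In contrast with the finite dimensional case [1], analytic data cannot replace the generic perturbation. The first example is a discrete version of the nonlocal model in [2].

**Theorem 3** *There is an autonomous problem with polynomial data and scalar control for which the gradient method, with a constant step size and an analytic initial control, satisfies (19), is bounded in $L_\infty$, and has no accumulation point in $L_2$. The same sequence occurs for a $C^\infty$ coercive problem with bounded derivatives.*

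**Proof.** Take $\dot x_1=u$, $\dot x_2=u^2$, $x(0)=0$, and
$$J(u)=\tfrac12\int_0^1x_1^2\,dt+\tfrac14(x_2(1)-1)^2=\tfrac12\langle\mathcal Au,u\rangle+\tfrac14(\|u\|_2^2-1)^2.$$
The operator $\mathcal Au(t)=\int_t^1\int_0^su(\tau)\,d\tau\,ds$ has the orthonormal eigenbasis $e_j=\sqrt2\cos((j-\frac12)\pi t)$, $j\ge1$, with eigenvalues $\mu_j=((j-\frac12)\pi)^{-2}<\frac12$. Let $u_0$ be $\sum_j\exp(-j^2)e_j$, normalized in $L_2$, and put $u_{k+1}=u_k-\frac14\nabla J(u_k)$. The coefficients of $u_k$ satisfy
$$c_{k+1,j}=(b_k-\mu_j/4)\,c_{k,j},\qquad b_k=1+\tfrac14(1-\|u_k\|_2^2).$$

By induction they are positive, $1\le b_k\le5/4$, and $\|u_{k+1}\|_2\le b_k\|u_k\|_2\le1$. The Hessian of $J$ has norm at most $3$ on the unit ball, so (19) holds.

For fixed $j$, the ratio $c_{k,j}/c_{k,j+1}$ tends to zero geometrically. Thus $u_k\to0$ weakly. But $J(u_k)\le J(u_0)<\frac14=J(0)$, so no subsequence converges strongly.

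Each function $j\mapsto\log(b_k-\mu_j/4)$ is concave. The second differences of $\log c_{k,j}$ in $j$ are therefore at most $-2$. At distance $i$ from the index of the largest coefficient, this gives $c_{k,j}\le\exp(-i(i-1))$. Hence $\sum_jc_{k,j}$, and with it $\|u_k\|_\infty$, is bounded independently of $k$.

For the last assertion, cut off the data outside a ball containing all the states and controls of the sequence. Then add to $L$ a smooth function of $u$ which vanishes on that ball and equals $u^2$ for large $|u|$. □

The second example shows that the bound on the steps in Lemma 5 is needed even for generic problems. It also shows that the perturbation does not restore the Palais–Smale condition.

**Theorem 4** *There is a coercive problem $D$ with bounded derivatives such that, for every sufficiently small $\pi\in\Pi$, the problem $D+\pi$ has:*

*i) a uniformly bounded sequence of stationary controls without accumulation points in $L_2$;*

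*ii) for any $\rho,\alpha,\beta\in(0,1)$, a uniformly bounded sequence without accumulation points in $L_2$, all of whose steps satisfy (18) with $N=\infty$.*

**Proof.** Take $\dot x=u\in\mathbb R$, $\hat x=0$, $\varphi=0$, and a smooth function $L(u)$ equal to $\frac12(u+1)^2$ on $[-\frac32,-\frac12]$, to $1+\frac12(u-1)^2$ on $[\frac12,\frac32]$, and to $u^2$ for large $|u|$. Let $\chi:[0,1]\to\{-1,1\}$ be measurable. If $\|u-\chi\|_\infty\le\frac12$, then
$$\nabla J(u)=u-\chi+a+\lambda u+q'\Big(\int_0^1u\,dt\Big).$$
For small $\pi$ and $\|g\|_\infty\le\frac14$, the contraction principle gives a unique solution $u(\chi,g)$ of $\nabla J(u)=g$ in this ball. It is Lipschitz in $g$ for the $L_\infty$ norm, and in $\chi$ for the $L_1$ norm. Moreover,
$$J(u(\chi,0))=\operatorname{meas}\{\chi=1\}+O(\|\pi\|).$$

Let $\chi_k$ be the $k$-th Rademacher function of $[0,\frac12]$ on that interval, equal to $1$ on $(\frac12,s_k)$, and equal to $-1$ on $[s_k,1]$. By the intermediate value theorem, we can choose $s_k$ so that $v_k=u(\chi_k,0)$ has cost $\frac12+2^{-k-3}$. The $v_k$ are stationary and have mutual $L_2$ distances at least $\frac12$. This proves i).

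For ii), put $u_k=u(\chi_k,-\varepsilon_k(v_{k+1}-v_k))$, with small decreasing numbers $\varepsilon_k>0$. Then
$$\begin{gathered}\nabla J(u_k)=-\varepsilon_k(v_{k+1}-v_k),\qquad u_{k+1}-u_k=v_{k+1}-v_k+O(\varepsilon_k),\\ J(u_k)-J(u_{k+1})=2^{-k-4}+O(\varepsilon_k).\end{gathered}$$
The first two conditions in (18) hold if $2^k\varepsilon_k$ is small enough, and the third holds if $\varepsilon_{k+1}/\varepsilon_k$ is small enough. Since $u_k-v_k\to0$ uniformly, there is no accumulation point. □

### 3.4 Final Remarks

1) Convergence almost everywhere in (3) cannot be weakened to convergence in $L_2$. In the problems of Theorem 4, moving a switching time of $\chi$ back and forth in ever smaller increments gives a divergent sequence of stationary controls whose steps tend to zero in $L_2$.

2) The limit in Theorem 2 is stationary for the perturbed problem. It need not be a local minimum, and the proof gives no rate of convergence.

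3) Our generic costs are only continuous in time and $C^2$ in the final state. We do not know whether the Ostrowski property is generic among autonomous problems, or in the $C^\infty$ topology.
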